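# Quantised condensation of delay times in chaotic cavities – A cascade of transitions in the joint law of capacitance and charge relaxation resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of the quantisation of the charge relaxation resistance $R_q$ in the random matrix model of a chaotic cavity with $N\gg1$ channels. We fix the quantum capacitance $C_q$ above its mean and take $R_q\gg h/(Ne^2)$, with $\kappa=\frac{h}{2e^2R_q}(1-\langle C_q\rangle/C_q)^2>1$. For a perfect contact and $\kappa\ll\sqrt{N/\ln N}$ bounded away from the integers, exactly $\lceil\kappa\rceil$ proper delay times condense, with probability tending to one. Each integer is thus a phase boundary. For $\kappa$ of order $\sqrt{N/\ln N}$ the boundaries become first order transitions, which we locate. At fixed non-integer $\kappa$, all the long times but one become equal, and we obtain the joint density with its prefactor. In that regime their number and limiting values are the same for all contacts with transmissions bounded below. At fixed $N$, for any contact, the density of $R_q$ is analytic except precisely at the values $h/(2ke^2)$, $1\le k\le N$.

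## Introduction

A coherent conductor driven through a gate responds at low frequency like a capacitor in series with a resistor. Büttiker, Thomas and Prêtre [1] expressed this response through the Wigner–Smith matrix $\mathcal Q=-\mathrm i\hbar\,\mathcal S^\dagger\partial_\varepsilon\mathcal S$ of the $N\times N$ scattering matrix. Let $\tau_1\ge\dots\ge\tau_N$ be its eigenvalues, the proper delay times, in units of the Heisenberg time $\tau_{\rm H}$. At zero temperature, and without counting spin degeneracy,

$$C_q=\frac{e^2\tau_{\rm H}}{h}\,s,\qquad R_q=\frac{h}{2e^2}\,\frac{q}{s^2},\qquad s=\sum_i\tau_i,\quad q=\sum_i\tau_i^2. \tag{1}$$

For one channel $R_q=h/(2e^2)$ whatever the transmission, as was observed in [2]. The value $h/(2ke^2)$ arises when $k$ times are equal and the others negligible. Level repulsion would seem to exclude this in a chaotic cavity. For a perfect contact the rates $\gamma_i=1/\tau_i$ have density [3]

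$$\mathcal P(\gamma)\propto\Delta(\gamma)^\beta\prod_i\gamma_i^{bN}\mathrm e^{-b\gamma_i},\qquad b=\beta/2, \tag{2}$$

where $\Delta(\gamma)=\prod_{i<l}|\gamma_i-\gamma_l|$ and $\beta$ is the Dyson index. One has $\langle s\rangle=1$.

The law of $R_q$ for $N=2$ was studied in [4]. For large $N$, Texier and Majumdar [5] found that an excess of capacitance is carried by a single long time, or narrow resonance. Grabsch and Texier [6] then analysed the joint large deviations of $s$ and $r=Nq$, with $R_q$ of the order of its typical value $R_{\rm dc}=h/(Ne^2)$. They found a compact phase and a phase with one detached charge, bounded for $s>1$ by the line $q\simeq(s-1)^2$. On the other side of that line they conjectured a density supported on two intervals. Later work treated the Gaussian fluctuations of all the $\mathrm{Tr}\,\mathcal Q^m$ [7], partial sums of proper times, where again one time detaches [8], and non-ideal contacts [9].

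This letter asks whether the quantised resistances leave a trace in these distributions. They do. Between the line $q=(s-1)^2$ and the scale $q\sim1/N$ lies an unbounded sequence of phases, each with a definite number of resonances. To our knowledge these phases have not been described.

Several ideas have precedents. Condensation of one variable under two constraints was studied for independent variables in [10]. That a constraint can force the smallest possible number of large terms is the "fewest big jumps" principle of Kerriou and Mörters [11], for independent truncated variables. There the excess is shared at random, whereas here the sizes become deterministic and degenerate. Eigenvalues also enter a new well one at a time at the birth of a cut [12], and singularities at $1/k$ are familiar from randomly broken intervals [13].

## Main results

Let $P_N(s,q)$ be the joint density of $(s,q)$. Conditioning refers to exact values of both variables. For $s>1$ put

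$$t=s-1,\qquad \kappa=\frac{t^2}{q},\qquad x=\frac qt. \tag{3}$$

Formally, $\kappa$ resonances of size $x$ would produce the excess $t$ and the value $q$. At fixed $t$, the condition $R_q\gg R_{\rm dc}$ means $\kappa\ll N$. Define

$$\Lambda=\ln\frac{Nx}{4\mathrm e},\qquad \Omega=bN\Lambda,\qquad \lambda=\frac{16\Lambda}{Nx^2}, \tag{4}$$

$$F(j)=j+\frac{(\kappa-j)_+^2}{\lambda},\qquad F_*=\min_{j\in\mathbb Z}F(j). \tag{5}$$

Each resonance costs $\Omega$, and the second term of $F$ is the price of deforming the bulk when there are too few. Let $K$ be the number of times exceeding $\theta=x/\Lambda^2$, and let $V=\sum_{i\le K}(\tau_i/x-1)^2$.

**Theorem 1.** *Consider (2) with real $\beta\ge1$. Let $N\to\infty$ with $t$ in a compact subset of $(0,\infty)$, $1\le\kappa=o(N)$ and $\liminf\,[\lambda+\operatorname{dist}(\kappa,\mathbb Z)]>0$. Then*

$$\ln P_N(s,q)=-\Omega\,[F_*+o(1+\lambda)]. \tag{6}$$

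*For every $\eta>0$, with conditional probability tending to one,*

$$F(K)\le F_*+\eta(1+\lambda),\qquad V\le(K-\kappa)_++\eta(1+\lambda). \tag{7}$$

Comparing $F(j)$ with $F(j+1)$ shows that the minimum is reached at

$$j=\lceil\kappa-\zeta(\lambda)\rceil,\qquad \zeta(\lambda)=\begin{cases}\sqrt\lambda,&\lambda\le1,\\ (1+\lambda)/2,&\lambda\ge1.\end{cases} \tag{8}$$

There are therefore three regimes.

*Staircase.* If $\kappa\ll\sqrt{N/\ln N}$, then $\lambda\to0$. Away from integer $\kappa$ we get $K=\lceil\kappa\rceil$ with probability tending to one, and $\ln P_N=-\Omega[\lceil\kappa\rceil+o(1)]$. The rate jumps across each of the lines

$$R_q=\frac{h}{2ke^2}\Big(1-\frac{\langle C_q\rangle}{C_q}\Big)^2,\qquad k=2,3,\dots \tag{9}$$

The line found in [6] is the member $k=1$ of this family.

*First order transitions.* If $\lambda\to\lambda_0\in(0,\infty)$, the function $F_*$ is continuous in $\kappa$. It has a kink, at which $K$ jumps by one, whenever $\kappa-\zeta(\lambda_0)$ is an integer. For $\lambda_0>1$, (7) gives $K<\kappa$ and $V\to0$, so all the resonances are asymptotically equal. The value $\lambda=1$ corresponds to $\kappa\sim t\sqrt{N/(8\ln N)}$.

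*Many resonances.* If $\lambda\to\infty$, then $(\kappa-K)/\lambda\to1/2$ in probability. In the variable $r=Nq\to\infty$ of [6],

$$-\frac{\ln P_N}{bN^2}=\frac{t^2\Lambda}{r}\Big[1-\frac{4\Lambda}{r}(1+o(1))\Big],\qquad \Lambda=\ln\frac{r}{4\mathrm et}. \tag{10}$$

We next look inside one step. Fix $s>1$ and $q$ with $k-1<\kappa<k$, where $k\ge2$. Set $n=k-1$ and

$$D=\sqrt{\frac{kq-t^2}{n}},\qquad X=\frac{t+D}{k},\qquad Y=X-D. \tag{11}$$

Then $X>Y>0$, $nX+Y=t$ and $nX^2+Y^2=q$.

**Theorem 2.** *For (2) with $\beta\ge1$ and such a fixed pair $(s,q)$, as $N\to\infty$,*

$$P_N(s,q)\sim\frac{c_k\,G_n}{2\sqrt n}\,\frac{D^{\beta n-1}\,\mathrm e^{bE}}{(X^nY)^{bN+\beta n+2}}\Big(\frac{X^2Y}{bND}\Big)^{(n-1)(1+bn)/2}, \tag{12}$$

*where*

$$c_k\sim\Big(\frac{b^{1-b}\Gamma(b)}{\sqrt2\,\pi}\Big)^k\frac{2^{bkn/2}}{N^{bk^2}}\Big(\frac{4\mathrm e}{N}\Big)^{bNk},\qquad G_n=(2\pi)^{\frac{n-1}2}\prod_{l=1}^n\frac{\Gamma(bl)}{\Gamma(b)},$$

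$$E=\frac1{X^2}+\frac1{XY}+\frac1{Y^2}-\frac{3(2k-1)}X-\frac{3(k+1)}Y .$$

*Conditionally, $\tau_k=Y+O(1/N)$ and $\tau_{k+1}=O(1/N)$ in probability. The vector $\sqrt{bND/(X^2Y)}\,(\tau_i-X)_{i\le n}$ converges in law to the ordered traceless Gaussian ensemble, with density proportional to $\Delta(\xi)^\beta\mathrm e^{-|\xi|^2/2}$ on $\sum\xi_i=0$.*

Thus $k-1$ times become degenerate, and their repulsion is felt only on the scale $N^{-1/2}$. Like the one-channel value $h/(2e^2)$, the number and the limiting sizes of the resonances do not depend on the transmission probabilities $\mathcal T_1,\dots,\mathcal T_N$.

**Theorem 3.** *Let $\beta\in\{1,2,4\}$, let all $\mathcal T_i\ge\mathcal T_0$ for a fixed $\mathcal T_0>0$, and fix $(s,q)$ as in Theorem 2. Then*

$$\ln P_N(s,q)=\ln\tilde c_k-bN\ln(X^nY)+o(N),$$

*where $\ln\tilde c_k=-bkN\ln N+O(N)$ does not depend on $(s,q)$. Conditionally, $(\tau_1,\dots,\tau_{k+1})\to(X,\dots,X,Y,0)$ in probability.*

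The quantised values are also visible with few channels. Write $\rho=q/s^2=2e^2R_q/h$ and $\alpha_k=k\,[1+b(N+k-1)]$.

**Theorem 4.** *Fix $N\ge2$. Take either a perfect contact and $\beta\ge1$, or any $\mathcal T_i>0$ and $\beta\in\{1,2,4\}$. The density of $\rho$ is real analytic on each interval $(\frac1k,\frac1{k-1})$, $2\le k\le N$. It is not $C^\infty$ near any $1/k$ with $1<k<N$. For $\rho\in(\frac1k,\frac1{k-1})$, the joint density of $(s,\rho)$ satisfies*

$$s^2P_N(s,\rho s^2)\sim B_k\,f_k(\rho)\,s^{-1-\alpha_k},\qquad s\to\infty, \tag{13}$$

*with $B_k,f_k>0$, and only the constant $B_k$ depends on the contact.*

In the proofs, $c$ and $C$ denote positive constants independent of $N$.

## Splitting the Coulomb gas

Let $\mathrm{La}(m,a)$ be the law of $m$ ordered rates with density $\Delta(\gamma)^\beta\prod\gamma_i^a\mathrm e^{-b\gamma_i}/Z_m(a)$. The Laguerre form of Selberg's integral [14] is

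$$Z_m(a)=b^{-m[a+1+b(m-1)]}\prod_{l=0}^{m-1}\frac{\Gamma(a+1+bl)\,\Gamma(b(l+1))}{\Gamma(b)} . \tag{14}$$

Split the times into $u=(\tau_1,\dots,\tau_j)$ and the bulk $\sigma=(\sigma_1,\sigma_2,\dots)=(\tau_{j+1},\dots,\tau_N)$. Put $s'=\sum\sigma_l$ and $q'=\sum\sigma_l^2$. For $i\le j<l$ write $\gamma_l-\gamma_i=\gamma_l(1-\tau_l/\tau_i)$. The law (2) becomes exactly $c_j\,W(u,\sigma)\,\mathrm du\,\mathbb P_j(\mathrm d\sigma)$, with

$$W=\Delta(1/u)^\beta\prod_iu_i^{-bN-2}\,\mathrm e^{-b/u_i}\prod_{i,l}\Big(1-\frac{\sigma_l}{u_i}\Big)_+^\beta . \tag{15}$$

Under $\mathbb P_j$ the bulk rates have law $\mathrm{La}(N-j,b(N+2j))$, and $c_j=Z_{N-j}(b(N+2j))/Z_N(bN)$. By (14),

$$\frac{c_{j+1}}{c_j}=\frac{b^{1+b(N+2j)}\,\Gamma(b)\,\Gamma(1+b(2N+j))}{\Gamma(1+b(N+2j))\,\Gamma(1+b(N+2j+1))\,\Gamma(b(N-j))}.$$

For fixed $k$, Stirling's formula gives the equivalent of $c_k$ stated in Theorem 2. Uniformly in $j<N$, it shows that the logarithm of this ratio is $bN\ln(4\mathrm e/N)-2bj\ln N+O(j+\ln N)$. Hence

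$$c_j=(4\mathrm e/N)^{bNj}\,N^{-bj(j-1)}\,\mathrm e^{O(j^2+j\ln N)}. \tag{16}$$

For $j\ge2$ the resonances absorb both constraints. On decreasing vectors $u\in\mathbb R^j$ define

$$\omega_{y,y'}(\mathrm du)=\delta\Big(y-\sum u_i\Big)\delta\Big(y'-\sum u_i^2\Big)\mathrm du=\frac{\mathrm du_3\cdots\mathrm du_j}{2(u_1-u_2)}=\frac{\ell^{\,j-3}}{2\sqrt j}\,\mathrm d\nu . \tag{17}$$

In the last form $u_i=y/j+\ell\nu_i$, where $\ell^2=y'-y^2/j$ and $\mathrm d\nu$ is surface measure on unit vectors of zero sum. The measure is zero if $\ell^2\le0$.

We define $P_N(s,q)$ by integrating the density of all $N$ times against $\omega_{s,q}$, and write $P_N[\mathcal E]$ for the same integral restricted to an event $\mathcal E$. The conditional probability of $\mathcal E$ is $P_N[\mathcal E]/P_N(s,q)$. For every $j\ge2$,

$$P_N[\mathcal E]=c_j\,\mathbb E_j\int\mathbf 1_{\mathcal E}\,W\,\omega_{s-s',\,q-q'}(\mathrm du). \tag{18}$$

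Suppose that $s$ is bounded and that $\tau_j\ge1/N$ on $\mathcal E$. Every difference of the $1/u_i$ is then at most $N$. Since $\beta\ge1$, this gives $\Delta(1/u)^\beta\le N^{bj(j-1)+1}(u_1-u_2)$, which cancels the denominator in (17). With (16) we obtain

$$P_N[\mathcal E]\le\mathrm e^{C(j^2+j\ln N)}\;\mathbb E_j\sup_u\prod_{i\le j}\Big(\frac{4\mathrm e}{Nu_i}\Big)^{bN}. \tag{19}$$

The supremum is over the $u$ compatible with $\sigma$, $\mathcal E$ and the constraints, and is zero if there is none.

## Response of the bulk

The variable $s'$ has a power-law tail, but its response is Gaussian once the long times are removed.

**Lemma.** *There is $L=L(\beta)$ with the following property. For large $N$, uniformly in $j\le N/4$, $L/N\le\vartheta\le1$ and $|\mu|\vartheta\le N/4$, we have $\mathbb P_j(\sigma_1>L/N)\le\mathrm e^{-N}$ and*

$$\ln\mathbb E_j\big[\mathrm e^{\mu s'};\sigma_1\le\vartheta\big]=\mu\,\frac{N-j}{N+2j}+\frac{\mu^2}{bN^2}\Big[1+O\Big(\frac{1+j+|\mu|\vartheta}{N}\Big)\Big]+O(\mathrm e^{-N/2}). \tag{20}$$

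*Proof.* Consider $\mathrm{La}(m,a)$ with $m=N-j$ and any $a\in[bN/2,2bN]$. The density of the smallest rate at $y$ is at most $y^aZ_{m-1}(a+2b)/Z_m(a)$. By (14) this is at most $C^N(y/N)^a$. Since $q'\le N\sigma_1^2$, for $L$ large enough

$$\mathbb E\big[1+q';\ \sigma_1>L/(2N)\big]\le\mathrm e^{-N}. \tag{21}$$

This proves the first claim. Integration by parts along the fields $\sum\partial_{\gamma_i}$, $s'\sum\partial_{\gamma_i}$ and $\sum\gamma_i^{-1}\partial_{\gamma_i}$ gives

$$a\,\mathbb Es'=bm,\qquad a\,\mathbb Es'^2=bm\,\mathbb Es'+\mathbb Eq',\qquad(a+b-1)\,\mathbb Eq'=b\,\mathbb E(s'+s'^2).$$

Solving these,

$$\mathbb Eq'=\frac{b^2m\,(a+bm)}{a(a-1)(a+b)} . \tag{22}$$

Now let $a=b(N+2j)$ and $g=|\mu|\vartheta$. Let $\langle\cdot\rangle_\mu$ denote $\mathbb P_j$ reweighted by $\mathrm e^{\mu s'}\mathbf 1_{\sigma_1\le\vartheta}$. Each factor $(\gamma_l-\gamma_i)_+^\beta$ is log-supermodular, so all the densities considered here are. The FKG inequality [15] says that, for such densities, increasing functions are positively correlated. Reweighting by an increasing function therefore makes the times stochastically larger, and a decreasing function makes them smaller.

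On $(0,\vartheta]$ the function $y^{-g}\mathrm e^{\mu y}$ decreases and $y^{g}\mathrm e^{\mu y}$ increases. So under $\langle\cdot\rangle_\mu$ the times are stochastically smaller than under $\mathrm{La}(m,a-g)$, and larger than under $\mathrm{La}(m,a+g)$ conditioned on $\sigma_1\le\vartheta$. By (21) and (22),

$$\langle q'\rangle_\mu=\frac2N\Big[1+O\Big(\frac{1+j+g}N\Big)\Big],\qquad\big\langle\mathbf 1_{\sigma_1>L/(2N)}\big\rangle_\mu\le\mathrm e^{-N}.$$

Integrate by parts along $\sum\partial_{\gamma_i}$ under $\langle\cdot\rangle_\mu$, after inserting a smooth function of the smallest rate equal to $0$ below $N/L$ and to $1$ above $2N/L$. There is no boundary term. Since $s',q'\le N$ and $|\mu|\le N^2$,

$$a\langle s'\rangle_\mu=bm+\mu\langle q'\rangle_\mu+O(N^3\mathrm e^{-N}).$$

The derivative of the left side of (20) is $\langle s'\rangle_\mu$, so integration from $0$ to $\mu$ completes the proof. ∎

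## Counting the resonances

We prove Theorem 1. Its hypotheses give $\Lambda\to\infty$, $N\theta\to\infty$ and

$$\lambda=o(\kappa),\qquad\Omega\lambda=16b\,\kappa^2\Lambda^2/t^2 .$$

In particular $\kappa^2\Lambda+\kappa\ln N+N(1+\lambda)=o(\Omega(1+\lambda))$. Passing to subsequences, we may assume one of two cases:

- (i) $\lambda\to0$ and $\operatorname{dist}(\kappa,\mathbb Z)\ge c$;
- (ii) $\lambda\ge c$, which forces $\kappa\to\infty$.

In both, $\kappa\ge1+c$. For a splitting at $j$, set

$$d=j-\kappa,\qquad z=2(s'-1)/x,\qquad v_i=u_i/x .$$

When $K=j$ the constraints read

$$\sum_i(v_i-1)=-d-z/2,\qquad V=d+z-q'/x^2 . \tag{23}$$

Take $\mu=2\Omega w/x$ in (20), with $w$ bounded, $j\le4\kappa$ and $\vartheta\in\{\theta,L/N\}$. Then $|\mu|\vartheta/N=O(1/\Lambda)$ and $|\mu|j/N=O(\Omega\lambda/\Lambda)$. Hence, uniformly,

$$\ln\mathbb E_j\big[\mathrm e^{\Omega wz};\sigma_1\le\vartheta\big]=\Omega\lambda\,\big[w^2/4+o(1)\big]. \tag{24}$$

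**Extreme values of $K$.** If $K=j\ge2$, every $u_i$ exceeds $\theta$. So (19) gives, uniformly in $j\le N$,

$$P_N[K=j]\le\mathrm e^{-\Omega j(1-o(1))}. \tag{25}$$

Thus $P_N[K\ge4\kappa]\le\mathrm e^{-3\Omega\kappa}$.

If $K\le1$, we split at $j=2$. Since $\tau_1\le\sqrt q=t/\sqrt\kappa$, the other times sum to at least $1+c$. Therefore $1/N\le\tau_2\le\theta$ and $z\ge c\kappa$. The product in (19) is at most $C^N$. Markov's inequality and (24), with $w$ a large constant, give $P_N[K\le1]\le\mathrm e^{-3\Omega\kappa}$.

These two bounds will suffice, because $F_*\le\lceil\kappa\rceil$ implies $3\kappa\ge F_*+(1+\lambda)/2$.

**Upper bound.** Let $K=j$ with $2\le j<4\kappa$. For $v\ge\Lambda^{-2}$ and large $\Lambda$,

$$\ln v\ge(v-1)-8\ln\Lambda\;(v-1)^2,$$

as one sees by treating $v\ge1/2$ and $v<1/2$ separately. By (23), the product in (19) is then at most $\exp\{-\Omega[j-\epsilon_N(|d|+z_+)]\}$, where $\epsilon_N=(1+8\ln\Lambda)/\Lambda\to0$.

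Also by (23), $V\ge V_0$ implies $z\ge V_0-d$. For $w\ge0$,

$$\mathbf 1_{z\ge V_0-d}\;\mathrm e^{\Omega\epsilon_Nz_+}\le\mathrm e^{\Omega w(z-V_0+d)}\big(1+\mathrm e^{\Omega\epsilon_Nz}\big).$$

So (24) yields, uniformly in $j$, in $V_0\ge0$ and in bounded $w\ge0$,

$$-\frac1\Omega\ln P_N[K=j,\,V\ge V_0]\ge j+w(V_0-d)-\frac{\lambda w^2}4-\epsilon_N|d|-o(1+\lambda). \tag{26}$$

If $|d|>4(1+\lambda)$, take $V_0=0$, with $w=0$ for $d>0$ and $w=2$ for $d<0$. The right side is at least $\kappa+|d|/2-\lambda-o(1+\lambda)$, which exceeds $F_*+(1+\lambda)/2$.

If $|d|\le4(1+\lambda)$, take either $V_0=0$ or $V_0=d_++\eta(1+\lambda)$, with $0<\eta<1$.

- In case (ii), $w=2(V_0-d)_+/\lambda$ is bounded. The right side becomes $j+(V_0-d)_+^2/\lambda$, up to $o(1+\lambda)$. This equals $F(j)$ for the first choice of $V_0$, and is at least $F(j)+\eta^2(1+\lambda)$ for the second.
- In case (i), if $V_0=0$ and $j>\kappa$, then $w=0$ gives $F(j)-o(1)$. Otherwise $V_0-d$ is bounded below by a positive constant, and a large constant $w$ gives at least $F_*+1$.

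Summing over $j$ proves the upper bound in (6). It also shows that the event on which (7) fails has $P_N[\,\cdot\,]\le\exp\{-\Omega[F_*+c_\eta(1+\lambda)]\}$ for some $c_\eta>0$. The lower bound in (6) will therefore imply (7).

**Lower bound.** Take $j$ as in (8), so that $j\ge2$ and $|d|\le1+\lambda$. Along a subsequence, $(\kappa-j)_+/\lambda$ tends to a finite $y_0$. In case (i), $j=\lceil\kappa\rceil$ and $y_0=0$. Fix $\eta>0$, on which constants may now depend, and let

$$\mathcal G=\{\sigma_1\le L/N,\quad y_0+\eta<z/\lambda<y_0+2\eta\}.$$

By (24) and the Gärtner–Ellis theorem [16], given $\sigma_1\le L/N$ the variable $z/\lambda$ obeys a large deviation principle with speed $\Omega\lambda\to\infty$ and rate $y^2$. Thus

$$\mathbb P_j(\mathcal G)\ge\exp\{-\Omega\lambda[(y_0+\eta)^2+o(1)]\}.$$

On $\mathcal G$ we have $q'/x^2\le L^2/(Nx^2)=o(\lambda)$. The value of $V$ prescribed by (23) therefore lies between $d_++\eta\lambda/2$ and $d_++3\eta\lambda$. The constraints define the sphere $v_i=\bar v+\ell\nu_i$, with

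$$\bar v=1-\frac{d+z/2}{j},\qquad \ell^2=V-\frac{(d+z/2)^2}{j}.$$

In case (i), $\ell^2=d(1-d/j)+o(1)$. In case (ii), $\ell^2=V-o(\lambda)$. In both, $\ell^2$ is of order $1+\lambda$.

Restrict $\nu$ to the cap of radius $j^{-3/2}$ around the equally spaced unit vector with entries $(j+1-2i)\sqrt{3/(j^3-j)}$. The cap has area at least $\mathrm e^{-Cj\ln j}$, and on it

$$\nu_i-\nu_{i+1}\ge j^{-3/2},\qquad|\nu_i|\le3/\sqrt j .$$

There all $v_i\ge c$, so that $K=j$. Indeed, in case (i) $V\le1-c$, and in case (ii) $v_i\to1$ uniformly.

We now bound the factors of (15) on the cap. Since $\ell^2/j\ge c\lambda/\kappa\ge c\,\mathrm e^{-\Lambda}$,

$$\Delta(v)\ge(\ell/\sqrt j)^{j(j-1)/2}\prod_{i<l}\frac{l-i}j\ge\mathrm e^{-Cj^2\Lambda}.$$

By (23) and $\ln v\le v-1$, we have $\prod v_i\le\mathrm e^{C(1+\lambda)}$. Moreover

$$\Delta(1/u)=\Delta(v)\,x^{-j(j-1)/2}\prod v_i^{1-j},\qquad 1/x=N\mathrm e^{-\Lambda}/(4\mathrm e).$$

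The last two products in (15) involving $\mathrm e^{-b/u_i}$ and $1-\sigma_l/u_i$ are at least $\mathrm e^{-Cj/x}\ge\mathrm e^{-C\kappa^2}$. Inserting these bounds, (16) and (17) into (18),

$$P_N(s,q)\ge\mathbb P_j(\mathcal G)\,\exp\{-\Omega j-C[\kappa^2\Lambda+\kappa\ln N+N(1+\lambda)]\}.$$

Letting $N\to\infty$ and then $\eta\to0$ gives the lower bound in (6). ∎

## Degenerate resonances

We prove Theorem 2. By Theorem 1 it suffices to evaluate $P_N[K=k]$.

The sphere $\{\sum u_i=t,\ \sum u_i^2=q\}\subset\mathbb R^k$ has positive radius because $\kappa<k$. It lies in the open positive orthant because $\kappa>k-1$: if one coordinate were nonpositive, the others would violate the Cauchy–Schwarz inequality. The dominant factor of $W$ is $\mathrm e^{-bNf(u)}$, with $f(u)=\sum\ln u_i$.

At a critical point of $f$ on the sphere, $1/u_i$ is an affine function of $u_i$. The coordinates therefore take exactly two values $X'>Y'$. The Lagrangian is $\sum\varphi(u_i)$, with

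$$\varphi(y)=\ln y-\frac{X'+Y'}{X'Y'}\,y+\frac{y^2}{2X'Y'},\qquad\varphi'(y)=\frac{(y-X')(y-Y')}{X'Y'\,y}.$$

Since $\varphi''(Y')<0$, the value $Y'$ cannot occur twice at a minimum, for separating the two coordinates would lower $f$. The unique ordered minimiser is thus $(X,\dots,X,Y)$. The same shape appears when entropy is minimised at a given sum of squares [17].

The tangent space at this point consists of the vectors $(\xi_1,\dots,\xi_n,0)$ with $\sum\xi_i=0$. On it the Hessian is $D|\xi|^2/(X^2Y)$. The minimum value $f_*$, as a function of the constraints, satisfies

$$\partial_tf_*=\frac1X+\frac1Y,\qquad\partial_qf_*=-\frac1{2XY}. \tag{27}$$

Fix a small $\delta>0$. By (19) and (24) with $w=\pm1$, the region $|s'-1|>\delta$ contributes at most $\mathrm e^{-\Omega(k+c)}$. This is negligible compared with (12). In the remaining region $q'\le\theta s\to0$, so the preceding description applies uniformly to the constraints $(s-s',q-q')$.

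Near the minimiser write $u=(\bar X+\xi_1,\dots,\bar X+\xi_n,\bar Y)$ with $\sum\xi_i=0$. Eliminating $\bar X$ and $\bar Y$ gives $\omega=\mathrm d\xi/[2\sqrt n\,(\bar X-\bar Y)]$, where $\mathrm d\xi$ is Euclidean measure on the hyperplane. As $u\to(X,\dots,X,Y)$,

$$\Delta(1/u)^\beta\sim\Delta(\xi)^\beta\,D^{\beta n}(X^nY)^{-\beta n}.$$

Mehta's integral [14] gives $\int\Delta(\xi)^\beta\mathrm e^{-|\xi|^2/2}\mathrm d\xi=G_n$ over ordered traceless vectors. Laplace's method thus produces every factor of (12) except $\mathrm e^{bE}$. What remains to be averaged under $\mathbb P_k$ is, up to a bounded factor tending to one in probability,

$$\mathrm e^{-bN[f_*(s-s',\,q-q')-f_*(t,q)]}\;\mathrm e^{-3b(n/X+1/Y)} . \tag{28}$$

Here we used $\prod_l(1-\sigma_l/u_i)^\beta\to\mathrm e^{-2b/u_i}$, which follows from $\sigma_1\to0$ and $s'\to1$.

By (20), $N(s'-1)$ converges to a Gaussian variable of mean $-3k$ and variance $2/b$. All its exponential moments on $\{\sigma_1\le\theta\}$ converge too. The empirical measure of the rates divided by $N$ converges in probability to the Marčenko–Pastur law [18]. With (21) and (22), this gives $Nq'\to2$ in probability.

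Since $\partial_qf_*<0$, the quantity (28) is at most $\mathrm e^{CN|s'-1|}$, so it is uniformly integrable. By (27) its mean tends to the exponential of

$$b\Big[\Big(\frac1X+\frac1Y\Big)^2-3k\Big(\frac1X+\frac1Y\Big)-\frac1{XY}-\frac{3n}X-\frac3Y\Big]=bE .$$

This proves (12).

Uniform integrability also transfers the estimates $\sigma_1,\,q',\,s'-1=O(1/N)$ from $\mathbb P_k$ to the conditional law. The same Laplace argument with a bounded continuous test function gives the limit law of $\sqrt N\,\xi$. Finally, $\bar X$ and $\bar Y$ are smooth functions of $s-s'$ and $q-q'-|\xi|^2$. They therefore equal $X$ and $Y$ up to $O(1/N)$ in probability. ∎

## Non-ideal contacts

We use the standard model [9], in which an energy-independent barrier is placed in front of the perfect cavity. With $\mathcal T=\operatorname{diag}(\mathcal T_i)$ and $\mathcal R=\sqrt{1-\mathcal T}$,

$$\mathcal S=-\mathcal R+\sqrt{\mathcal T}\,\mathcal S_0(1-\mathcal R\mathcal S_0)^{-1}\sqrt{\mathcal T}.$$

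By [3], $\mathcal S_0$ belongs to the circular ensemble. Its symmetrised delay matrix $\mathcal Q_0=-\mathrm i\hbar\,\mathcal S_0^{-1/2}(\partial_\varepsilon\mathcal S_0)\mathcal S_0^{-1/2}$ is independent of $\mathcal S_0$. It is invariant under orthogonal, unitary or symplectic conjugation, and its rates have law (2). For $\beta=4$, traces and determinants count each Kramers pair once.

Differentiating $\mathcal S$ shows that $\mathcal Q$ has the spectrum of $A^{1/2}\mathcal Q_0A^{1/2}$. Here $A$ is the Hermitian part of $(1+M)(1-M)^{-1}$, with $M=\mathcal S_0^{1/2}\mathcal R\,\mathcal S_0^{1/2}$. It is real, complex or quaternionic according to $\beta$. Since $\|M\|\le\sqrt{1-\mathcal T_0}$, we have $C^{-1}\le A\le C$.

We shall use concentration of Haar measure [19]. A function on $SO(m)$, $U(m)$ or $Sp(m)$ with Hilbert–Schmidt Lipschitz constant $H$ deviates from its mean by $\delta$ with probability at most $2\mathrm e^{-cm\delta^2/H^2}$. Now

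$$\mathrm{Tr}A=\mathrm{Re}\,\mathrm{Tr}\,(1+\mathcal R\mathcal S_0)(1-\mathcal R\mathcal S_0)^{-1}$$

is a $C\sqrt N$-Lipschitz function of the Haar unitary from which $\mathcal S_0$ is built. Its mean is $N$, because the law of $\mathcal S_0$ is invariant under a global phase. Hence

$$\mathbb P\big(|\mathrm{Tr}A/N-1|>\delta\big)\le2\mathrm e^{-cN^2\delta^2}. \tag{29}$$

We may conjugate $A$ by an independent Haar matrix without changing the law of the times. The Wishart density then shows that (2) is multiplied by

$$\Big\langle(\det A)^{1+b(2N-1)}\,\mathrm e^{-b\sum_i(A_{ii}-1)\gamma_i}\Big\rangle . \tag{30}$$

*Proof of Theorem 3.* Split at $j$, and let $A'$ be the lower block of $A$ of size $N-j$. The law of $A$ is invariant under rotations of this block. Averaging over them, (18) remains true with three changes:

- $\mathrm e^{-b/u_i}$ becomes $\mathrm e^{-bA_{ii}/u_i}$;
- $\sigma$ is the spectrum of $A'^{1/2}O\sigma^0O^\dagger A'^{1/2}$, where the diagonal matrix $\sigma^0\sim\mathbb P_j$, the Haar matrix $O$ and $A$ are independent;
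- the average carries the weight $J=(\det A)^{1+b(2N-1)}/(\det A')^{1+b(2N+j-1)}$.

The ratio $\det A/\det A'$ is the determinant of a $j\times j$ Schur complement with spectrum in $[C^{-1},C]$. So $J=\mathrm e^{O(Nj)}$. Put $\tilde c_j=c_j\langle J\rangle$, and let $\tilde{\mathbb P}_j$ be the law reweighted by $J$. Then (19) holds for $\tilde{\mathbb P}_j$ with the prefactor $\mathrm e^{CNj}$, and (25) is unchanged.

For $j\le k$ and fixed $\delta>0$, we claim that

$$\tilde{\mathbb P}_j(\sigma_1>C/N)\le\mathrm e^{-N},\qquad\tilde{\mathbb P}_j\big(\sigma_1\le\theta,\ |s'-1|>\delta\big)\le\mathrm e^{-cN\Lambda^2}. \tag{31}$$

The first bound follows from the Lemma, because $C^{-1}\sigma_1^0\le\sigma_1\le C\sigma_1^0$ and $J$ does not involve $\sigma^0$.

For the second we may ignore $J$, which costs only $\mathrm e^{O(N)}$. Apply (20) with $\vartheta=C\theta$ and $\mu=\pm N/(4\vartheta)$. Outside an event of probability $\mathrm e^{-cN/\theta}$, the condition $\sigma_1\le\theta$ forces $\mathrm{Tr}\,\sigma^0$ to be as close to $1$ as we wish. Given such a $\sigma^0$ and $A$, the variable $s'=\mathrm{Tr}(A'O\sigma^0O^\dagger)$ has mean $\mathrm{Tr}\,\sigma^0\,\mathrm{Tr}A'/(N-j)$ and is $C\sqrt\theta$-Lipschitz in $O$. Concentration and (29) prove the claim, since $1/\theta$ is of order $\Lambda^2$.

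By (25), $K>k$ contributes at most $\mathrm e^{-\Omega(k+1-o(1))}$. If $K<k$, the Cauchy–Schwarz inequality gives

$$s'-1\ge t-\sqrt{(k-1)q}-\theta\ge c,$$

where we split at $j=\max(K,2)$ as before. By (31) this contributes at most $\mathrm e^{-cN\Lambda^2}$. So does the event $K=k$, $|s'-1|>\delta$.

On the remaining event the $u_i$ are bounded below, and the constraints on $u$ are within $\delta+o(1)$ of $(t,q)$. Moreover $W\le C\Delta(u)^\beta\mathrm e^{-bNf(u)}$. By (31), the reverse inequality holds with a constant $c$ on an event of probability tending to one. Laplace's principle, followed by $\delta\to0$, gives $\ln P_N=\ln\tilde c_k-bNf_*(t,q)+o(N)$. Since the minimiser of $f$ is unique, the complement of any neighbourhood of $(X,\dots,X,Y)$ has exponentially small conditional probability. Finally $\tau_{k+1}\le\theta\to0$. ∎

## Finite number of channels

We prove Theorem 4, using (30), with $A=1$ for a perfect contact.

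**Tails.** If $\rho<1/(k-1)$, then $\tau_k\ge cs$. This follows by compactness, since a probability vector with at most $k-1$ nonzero entries has sum of squares at least $1/(k-1)$.

Split at $j=k$ and rescale $u$ by $s$. By (17) and $\beta\ge1$, the integral over $u$, multiplied by $s^{3+\alpha_k}$, is bounded uniformly in $\sigma$ and $A$. At fixed $\sigma$ and $A$ it converges to

$$f_k(\rho)=\int\Delta(1/u)^\beta\prod_{i\le k}u_i^{-bN-2}\;\omega_{1,\rho}(\mathrm du)\in(0,\infty).$$

Dominated convergence gives (13) with $B_k=\tilde c_k$.

**Analyticity.** Integrating out $s$, the unordered vector $p=\tau/s$ has a density on the simplex which is a mixture, over $A$, of

$$\Delta(p)^\beta\prod_ip_i^{-bN-\beta(N-1)-2}\Big(\sum_i\frac{A_{ii}}{p_i}\Big)^{-\alpha_N}. \tag{32}$$

With $\rho=\sum p_i^2$, consider the flow

$$\dot p_i=\frac{p_i(p_i-\rho)}{2\big(\sum_lp_l^3-\rho^2\big)}.$$

It preserves the simplex and has $\dot\rho=1$. The denominator vanishes only at barycentres of faces, where $\rho=1/k$. On any other level set $\{\rho=\rho_0\}$, which is compact, the flow exists for all small complex times $\epsilon$.

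Along the flow, $p_i$ and $p_i-p_l$ have bounded holomorphic logarithmic derivatives. Each is therefore multiplied by a holomorphic factor $1+O(\epsilon)$, uniformly in the starting point. The same follows for $\sum A_{ii}/p_i$, whose terms are positive, and it holds for the Jacobian.

The density at $\rho_0+\epsilon$ is thus the integral of a holomorphic function $1+O(\epsilon)$ against the measure that gives the density at $\rho_0$. That measure is finite, since the density is integrable. This proves analyticity. The same argument shows that a smooth cutoff of (32) contributes a $C^\infty$ density near any level at which its support contains no barycentre.

**Singularities.** Let $1<k<N$, and keep only a smooth cutoff of (32) to small neighbourhoods of the barycentres with $\rho=1/k$. Its contribution to the density is compactly supported and smooth away from $1/k$. The rest is smooth near $1/k$. It suffices to show that the Fourier transform of this contribution does not decay rapidly.

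Near one barycentre write $p_i=(1-y)/k+\ell\nu_i$ for $i\le k$ and $p_l=y\pi_l$ for $l>k$. Here $\nu$ is a unit vector of zero sum and $\pi$ is a probability vector. Then

$$\rho=\frac1k+\ell^2-y',\qquad y'=\frac{2y}k-y^2\Big(\frac1k+|\pi|^2\Big).$$

Counting powers in (32), the measure becomes $\ell^{\,d_k-1}y'^{\,\alpha_k-1}\,\Phi\,\mathrm d\ell\,\mathrm dy'$ times a positive measure in $(\nu,\pi,A)$, where $d_k=(k-1)(1+bk)$. The function $\Phi$ has derivatives in $(\ell,y')$ bounded uniformly in $(\nu,\pi,A)$, and $\Phi(0,0)$ is a positive constant. The measure in $(\nu,\pi,A)$ is finite because the total mass is.

For smooth compactly supported $g$, Erdélyi's lemma [20] states that, as $\xi\to+\infty$,

$$\int_0^\infty y^{\alpha-1}g(y)\,\mathrm e^{\pm\mathrm i\xi y^m}\mathrm dy=\frac{\Gamma(\alpha/m)}{m\,(\mp\mathrm i\xi)^{\alpha/m}}\big[g(0)+O(\xi^{-1/m})\big].$$

The error is controlled by finitely many derivatives of $g$, so the lemma can be applied successively in $\ell$ and in $y'$. All $\binom Nk$ barycentres contribute with the same phase. The modulus of the Fourier transform is therefore equivalent to $C\xi^{-\alpha_k-d_k/2}$ with $C>0$, and the density is not smooth near $1/k$. ∎

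## Conclusion

The quantised values $h/(2ke^2)$ survive in a multichannel chaotic cavity. At fixed $N$ they are the singular points of the law of $R_q$, and the points where the tail exponent of the capacitance jumps. At large $N$, corrected for the capacitance of the bulk as in (9), they separate phases with different numbers of resonances. For a perfect contact we have followed this cascade through $1<\kappa\ll N$, and shown that the deformation of the bulk turns its jumps into kinks when $\kappa$ reaches the order $\sqrt{N/\ln N}$.

Our large-$N$ results do not cover the immediate vicinity of the steps when $\lambda\to0$, nor $\kappa$ of order $N$. For non-ideal contacts they require fixed $(s,q)$ and transmissions bounded below. It would be interesting to know how many steps remain for a tunnel junction, whose bulk should be much easier to deform.

## References

1. M. Büttiker, H. Thomas and A. Prêtre, Phys. Lett. A **180** (1993) 364.
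2. J. Gabelli *et al.*, Science **313** (2006) 499.
3. P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78** (1997) 4737; Waves Random Media **9** (1999) 91.
4. M. H. Pedersen, S. A. van Langen and M. Büttiker, Phys. Rev. B **57** (1998) 1838.
5. C. Texier and S. N. Majumdar, Phys. Rev. Lett. **110** (2013) 250602.
6. A. Grabsch and C. Texier, EPL **109** (2015) 50004, arXiv:1407.3302.
7. F. D. Cunden, Phys. Rev. E **91** (2015) 060102.
8. A. Grabsch, S. N. Majumdar and C. Texier, arXiv:1612.05469.
9. A. Grabsch, D. V. Savin and C. Texier, J. Phys. A **51** (2018) 404001.
10. J. Szavits-Nossan, M. R. Evans and S. N. Majumdar, J. Phys. A **47** (2014) 455004.
11. C. Kerriou and P. Mörters, arXiv:2206.14627.
12. B. Eynard, J. Stat. Mech. (2006) P07005; M. Bertola and S. Y. Lee, Constr. Approx. **30** (2009) 225.
13. B. Derrida and H. Flyvbjerg, J. Phys. A **20** (1987) 5273.
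14. P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Chapter 4.
15. S. Karlin and Y. Rinott, J. Multivariate Anal. **10** (1980) 467.
16. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998), Theorem 2.3.6.
17. P. Harremoës and F. Topsøe, IEEE Trans. Inf. Theory **47** (2001) 2944.
18. I. Dumitriu and A. Edelman, J. Math. Phys. **47** (2006) 063302.
19. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Chapter 5.
20. A. Erdélyi, *Asymptotic Expansions* (Dover, 1956), Chapter 2.
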